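\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}

\title{Indecomposable firms of every capacity above two in matching markets with the law of aggregate demand}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A firm with responsive preferences can be replaced by copies that hire one worker each. We ask how far this extends to path-independent choice functions when the usual notion of stability is kept. A decomposition may replace a firm by any finite two-sided market of path-independent agents, provided that it does not duplicate the original workers and reproduces the firm's hires whatever their preferences are. For every $q\geq3$, we exhibit a firm of capacity $q$ that satisfies the law of aggregate demand (LAD) and whose decompositions into agents satisfying LAD all contain an agent of capacity at least $q$. Hence, such agents of bounded capacity never generate the whole class. The threshold is exact: every path-independent firm of capacity two satisfying LAD decomposes into a one-to-one market. Finally, if one fixed type of firm of capacity two that violates LAD is allowed alongside agents of capacity one, then every many-to-one market with path-independent choice functions decomposes, with a bijection between the sets of stable matchings.
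\end{abstract}

\section{Introduction}

Much of the theory of many-to-one matching was first obtained by reduction to the marriage model of \citet{GS}. A firm with responsive preferences is split into copies that hire one worker each, and theorems about marriages become theorems about firms \citep{RS}. The main theorems, such as the distributivity of the lattice of stable matchings, the invariance of the number of partners, and strategy-proofness for workers, are now known for all path-independent choice functions that satisfy the \emph{law of aggregate demand} (LAD) \citep{Alkan,Fleiner,HM}. This suggests that the general model might itself be a marriage model in disguise, or at least that it might be assembled from a few simple agents that obey the same two axioms.

\citet{NO} propose a decomposition for all path-independent firms. They give a firm one copy for each linear order in its Aizerman--Malishevski representation. They observe that the resulting one-to-one market has the wrong stable matchings, and they respond by changing the notion of stability, so that what a copy may do depends on the partners of the other copies. The firm thus survives in the solution concept. Their work leaves open whether a better choice of parts would make this coordination unnecessary, and how small the parts could be.

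We answer this question for the \emph{capacity} of the parts, that is, the largest number of contracts that an agent ever chooses. We keep the usual notion of stability and allow very general decompositions. A firm may be replaced by any number of copies and auxiliary workers. They may have arbitrary path-independent choice functions, sign several contracts each, and form cycles. We require only that the original workers are not duplicated, and that the same decomposition works for all of their preferences. We prove three results.

\begin{enumerate}
\item For every $q\geq3$, there is a path-independent firm of capacity $q$ satisfying LAD such that every decomposition into agents satisfying LAD contains an agent of capacity at least $q$ (Theorem~\ref{main}). The firm faces $4q-4$ workers, and it chooses a spanning forest of a graph greedily.
\item A path-independent firm of capacity two has a one-to-one decomposition if and only if it satisfies LAD (Theorem~\ref{two}).
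\item Every path-independent firm decomposes into agents of capacity one and replicas of a single firm of capacity two that violates LAD. This decomposition gives a bijection between the sets of stable matchings (Theorem~\ref{fork}).
\end{enumerate}

Let $\mathcal D_k$ be the class of path-independent choice functions that decompose into agents of capacity at most $k$ satisfying LAD. The first two results determine how these classes compare:
\[
\mathcal D_1=\mathcal D_2\subsetneq\mathcal D_3\subsetneq\mathcal D_4\subsetneq\cdots.
\]
Thus the one-to-one model is only the first level of an infinite hierarchy. Moreover, agents of capacity less than $q$ satisfying LAD cannot reproduce all larger firms even approximately (Corollary~\ref{approx}).

The difficulty in Theorem~\ref{main} is that the size of a decomposition is unbounded. We overcome it with a conservation law. Two pools of applicants differ by at least as much as the two sets rejected from them. The amount lost is a sum of nonnegative integers, one for each agent of the decomposition, so a loss of one unit belongs to a single agent. We find a pattern of four pools that forces two such losses to belong to the \emph{same} agent. Overlapping many instances of the pattern, we force one agent to do all the work of the firm.

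Other reductions in the literature start from the stable matchings of a given market. Under LAD these form a distributive lattice, and every finite distributive lattice comes from some marriage market \citep{Blair}. \citet{Karzanov}, extending a result of Fleiner, splits the agents of a market so that its lattice embeds in that of a marriage market. These constructions depend on the whole preference profile, so they do not conflict with Theorem~\ref{main}. Without LAD, \citet{EF} obtain all finite lattices, using auxiliary agents to impose logical constraints. For valuations, \citet{OPL} use the graphic matroid of the complete graph on four vertices to show that merging and endowment do not generate all gross substitutes from unit demands; see \citet{Tran} and \citet{HLSV} for further negative results. Our firm with $q=3$ is built on the same graph. Those results concern parts that jointly maximize a sum of values, whereas our parts have only ordinal preferences and no common objective.

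Our proofs borrow several ideas. We view a market as a network of nonexpansive gates, following \citet{MS} and \citet{Feder}, through the fixed-point description of stability of \citet{Fleiner} and \citet{HM}. Counting the Boolean functions that enter and leave each gate is familiar from comparator circuits \citep{RZ}. The pattern of four pools is that of the inequality of \citet{Ingleton}, and its extension follows the pattern of the inequalities of \citet{MMRV}. We do not use those inequalities themselves.

Section~\ref{prelim} describes the markets and defines decompositions. Section~\ref{results} proves the three theorems, and Section~\ref{final} closes with some remarks and open questions.

\section{Preliminaries}\label{prelim}

Subsection~\ref{markets} recalls choice functions and stability. Subsection~\ref{associated} defines decompositions, relates them to associated markets, and introduces our running example. All sets are finite, and $S+e$ stands for $S\cup\{e\}$.

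\subsection{Matching markets}\label{markets}

A \textbf{choice function} on $E$ assigns to each $S\subseteq E$ a subset $C(S)\subseteq S$. We write $R(S)=S\setminus C(S)$. It is \textbf{path-independent} if $C(S\cup S')=C(C(S)\cup S')$ for all $S,S'$. By \citet{AM}, this is equivalent to the conjunction of
\begin{itemize}
\item \textbf{substitutability}: $S\subseteq S'$ implies $R(S)\subseteq R(S')$; and
\item \textbf{consistency}: $C(S')\subseteq S\subseteq S'$ implies $C(S)=C(S')$.
\end{itemize}
It satisfies \textbf{LAD} if $S\subseteq S'$ implies $|C(S)|\leq|C(S')|$. Its \textbf{capacity} is $\max_S|C(S)|$. A path-independent function of capacity at most one picks the best available element of a list of acceptable elements, and so it satisfies LAD. We describe it by this list.

We need two standard facts about a path-independent $C$. First, for $X\subseteq S$,
\begin{equation}\label{local}
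C(S)=X\iff C(X)=X\text{ and }e\notin C(X+e)\text{ for each }e\in S\setminus X.
\end{equation}
The direct implication is consistency. For the converse, substitutability gives $C(S)\subseteq X$, and then consistency gives $C(S)=C(X)$.

Second, the \textbf{closure} $\overline S=S\cup\{e:e\notin C(S+e)\}$ satisfies
\begin{equation}\label{closure}
C(\overline S)=C(S),\qquad\text{and}\qquad e\in C(S'+e)\ \text{ if }e\notin\overline S\text{ and }S'\subseteq\overline S.
\end{equation}
The equality follows from \eqref{local}, because $C(C(S)+e)=C(S+e)$. If $e\notin\overline S$, then $e\in C(S+e)=C(\overline S+e)$, and substitutability gives the second assertion.

A \textbf{market} consists of firms, workers and contracts. Each contract names one firm and one worker, and a pair may have several contracts. Each agent $v$ has a path-independent choice function $C_v$ on the set $E_v$ of contracts that name $v$. For a set of contracts $\lambda$, let $\lambda_v=\lambda\cap E_v$. Agent $v$ \textbf{wants} $e\in E_v\setminus\lambda$ if $e\in C_v(\lambda_v+e)$. The set $\lambda$ is a \textbf{stable matching} if $C_v(\lambda_v)=\lambda_v$ for each $v$ and no contract outside $\lambda$ is wanted by both of its agents. Every market has a stable matching \citep{Fleiner}.

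A market is \textbf{many-to-one} if each pair has at most one contract and each worker has capacity at most one. It is \textbf{one-to-one} if, in addition, each firm has capacity at most one. In a one-to-one market, all stable matchings match the same agents. This is the Rural Hospital Theorem \citep[see][]{RS}.

\subsection{Decompositions and associated markets}\label{associated}

Fix a set $\mathcal W$ of workers. We call its subsets \textbf{pools}.

A \textbf{module} over $\mathcal W$ is a market $N$ whose workers include $\mathcal W$, and in which each $w\in\mathcal W$ picks her best available contract according to a linear order on $E_w$. We call the firms of $N$ \textbf{copies}, and its remaining workers \textbf{auxiliary}. For a pool $S$, the market $N[S]$ is obtained by deleting the workers in $\mathcal W\setminus S$ and their contracts. We write $H(\lambda)$ for the set of members of $\mathcal W$ who have a contract in $\lambda$.

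\begin{definition}
A module $N$ is a \textbf{decomposition} of a choice function $C$ on $\mathcal W$ if $H(\lambda)=C(S)$ for each pool $S$ and each stable matching $\lambda$ of $N[S]$. It is \textbf{exact} if, in addition, each $N[S]$ has only one stable matching. It is an \textbf{LAD decomposition} if all of its agents satisfy LAD.
\end{definition}

Every path-independent firm has the trivial decomposition whose only copy is the firm itself. Note also that every one-to-one decomposition is an LAD decomposition.

To justify the definition, consider a many-to-one market $\mathcal M$ in which each firm $\varphi$ has a choice function $C_\varphi$ on $\mathcal W$, and each worker $w$ has a strict preference $P_w$ over the firms and $\emptyset$. Take a module $N_\varphi$ for each firm, with no common agents other than those in $\mathcal W$. The \textbf{associated market} $M$ is the union of these modules. Worker $w$ ranks contracts from different modules as $P_w$ ranks the firms, and contracts from one module as that module prescribes. Contracts from the modules of unacceptable firms are unacceptable. Given a set of contracts $\lambda$ with at most one contract for each $w\in\mathcal W$, let $\lambda^\varphi$ be its part in $N_\varphi$, and let $T(\lambda)$ be the matching that assigns $H(\lambda^\varphi)$ to $\varphi$.

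\begin{proposition}\label{transfer}
If each $N_\varphi$ is a decomposition of $C_\varphi$, then, for all preferences of the workers, $T$ maps the stable matchings of $M$ onto those of $\mathcal M$. If the decompositions are exact, this map is a bijection. Conversely, if $\mathcal M$ has a single firm $\varphi$ and $T$ preserves stability for all preferences of the workers, then $N_\varphi$ is a decomposition of $C_\varphi$.
\end{proposition}

\begin{proof}
Let $\mu$ be a matching of $\mathcal M$ that gives no worker an unacceptable firm, and put $S_\varphi=\{w:\mu(w)=\varphi\text{ or }\varphi\,P_w\,\mu(w)\}$. By \eqref{local}, $\mu$ is stable if and only if $C_\varphi(S_\varphi)=\mu(\varphi)$ for each $\varphi$.

Suppose that $T(\lambda)=\mu$. A worker in $\mathcal W\setminus S_\varphi$ neither holds nor wants a contract of $N_\varphi$. A worker in $S_\varphi$ wants the same contracts of $N_\varphi$ at $\lambda$ in $M$ as at $\lambda^\varphi$ in $N_\varphi[S_\varphi]$. Hence $\lambda$ is stable if and only if each $\lambda^\varphi$ is stable in $N_\varphi[S_\varphi]$.

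If $\lambda$ is stable, it follows that $\mu(\varphi)=H(\lambda^\varphi)=C_\varphi(S_\varphi)$, so $\mu$ is stable. If $\mu$ is stable, each stable matching of $N_\varphi[S_\varphi]$ hires $\mu(\varphi)$. The stable preimages of $\mu$ are then exactly the unions of one stable matching from each $N_\varphi[S_\varphi]$. This proves the first two assertions.

For the last one, let $\varphi$ be acceptable precisely to the workers in $S$. The stable matchings of $M$ are those of $N_\varphi[S]$, and the only stable matching of $\mathcal M$ assigns $C_\varphi(S)$ to $\varphi$.
\end{proof}

The next example presents the firms that will turn out to be indecomposable.

\begin{example}\label{ex}
Let $q\geq3$ and $r=q-1$. A firm wishes to connect the $q+1$ sites in $\Omega=\{a,b,1,\dots,r\}$. Each worker can build one link:
\[
\begin{array}{lll}
p_i\text{ joins }i\text{ and }i+1\ \ (i<r),&\qquad&z\text{ joins }a\text{ and }b,\\[2pt]
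x_i\text{ and }o_i\text{ both join }a\text{ and }i\ \ (i\leq r),&&y_i\text{ joins }b\text{ and }i\ \ (i\leq r).
\end{array}
\]
There are $4q-4$ workers. The firm considers its applicants in the order
\[
p_1,\dots,p_{r-1},\ x_1,\dots,x_r,\ y_1,\dots,y_r,\ z,\ o_1,\dots,o_r,
\]
and hires each one whose link does not close a cycle with those already hired. Call this choice function $C_q$.

An applicant is rejected exactly when her two sites are connected by earlier applicants, so $C_q$ is substitutable. Deleting rejected applicants does not affect the procedure, so $C_q$ is consistent. Finally, $|C_q(S)|$ is $q+1$ minus the number of components of the graph $(\Omega,S)$. Thus $C_q$ is path-independent, satisfies LAD, and has capacity $q$.\hfill$\Diamond$
\end{example}

\section{Results on decompositions}\label{results}

In Subsection~\ref{lower}, we prove the main theorem. In Subsection~\ref{captwo}, we decompose the firms of capacity two and obtain the hierarchy. In Subsection~\ref{nolad}, we show what changes when the parts may violate LAD.

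\subsection{Indecomposable firms}\label{lower}

\begin{theorem}\label{main}
For each $q\geq3$, every LAD decomposition of $C_q$ contains an agent of capacity at least $q$.
\end{theorem}

The proof rests on three lemmas. The first two concern a single agent.

A \textbf{gate} is a map $G:2^E\to2^{E'}$ such that $X\subseteq X'$ implies both $G(X)\subseteq G(X')$ and $g(X)\leq g(X')$, where $g(X)=|X|-|G(X)|$. For instance, the rejection function of a substitutable choice function satisfying LAD is a gate. The \textbf{loss} of $G$ at $(X,X')$ is
\[
\delta(X,X')=|X\setminus X'|-|G(X)\setminus G(X')|.
\]
The pair $X,X'$ is \textbf{tight} if $\delta(X,X')=\delta(X',X)=0$.

\begin{lemma}\label{tight}
Let $G$ be a gate.
\begin{enumerate}
\item[(i)] $\delta(X,X')\geq0$ and $\delta(X,X')-\delta(X',X)=g(X)-g(X')$.
\item[(ii)] The pair $X,X'$ is tight if and only if $g(X)=g(X')=g(X\cap X')$ and $G(X\cap X')=G(X)\cap G(X')$. The same holds with unions in place of intersections.
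\item[(iii)] If a family of sets is pairwise tight, then so is the family that it generates by unions and intersections.
\end{enumerate}
\end{lemma}

\begin{proof}
Expanding the definitions gives the identity in (i), as well as
\begin{align*}
\delta(X,X')&=\big[g(X)-g(X\cap X')\big]+\big[|G(X)\cap G(X')|-|G(X\cap X')|\big]\\
&=\big[g(X\cup X')-g(X')\big]+\big[|G(X\cup X')|-|G(X)\cup G(X')|\big].
\end{align*}
All four brackets are nonnegative because $G$ is a gate. This proves (i) and (ii).

For (iii), we add one set at a time. It suffices to show that, if $X_1,X_2,X_3$ are pairwise tight (and not necessarily distinct), then $X_1\cap X_2$ and $X_1\cup X_2$ are tight with $X_3$. Let $I$ and $U$ be the intersection and the union of the three sets, and let $I'$ and $U'$ be those of their images. For any three sets,
\[
|U|-|I|=|X_1\setminus X_2|+|X_2\setminus X_3|+|X_3\setminus X_1|.
\]
Tightness and $g(I)\leq g(U)$ therefore give
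\[
|U'|-|I'|=|U|-|I|\geq|G(U)|-|G(I)|.
\]
But $G(I)\subseteq I'\subseteq U'\subseteq G(U)$. Hence $G(I)=I'$, $G(U)=U'$, and $g$ is constant on the sets between $I$ and $U$. By (ii), $G(X_1\cap X_2)\cap G(X_3)=I'=G(I)$ and $G(X_1\cup X_2)\cup G(X_3)=U'=G(U)$. Applying (ii) again completes the proof.
\end{proof}

The second lemma is what ties two losses to the same agent.

\begin{lemma}\label{four}
Let $G$ be a gate and $Y^s=G(X^s)$ for $s\in\{a,b,c,d\}$. Suppose that each of $X^a,X^b$ is tight with each of $X^c,X^d$, and that
\begin{equation}\label{drop}
\big|(X^a\cap X^b)\setminus(X^c\cup X^d)\big|>\big|(Y^a\cap Y^b)\setminus(Y^c\cup Y^d)\big|.
\end{equation}
Then neither the pair $X^a,X^b$ nor the pair $X^c,X^d$ is tight.
\end{lemma}

\begin{proof}
Put $I=X^a\cap X^b$, $U=X^c\cup X^d$, $I'=Y^a\cap Y^b$ and $U'=Y^c\cup Y^d$.

Assume that $X^c,X^d$ is tight. By Lemma~\ref{tight}, $G(U)=U'$, and $U$ is tight with both $X^a$ and $X^b$. Thus
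\[
G(I\cup U)\subseteq G(X^a\cup U)\cap G(X^b\cup U)=I'\cup U'.
\]
Also, $g(U)=g(X^a\cup U)$ and $U\subseteq I\cup U\subseteq X^a\cup U$, so $g(I\cup U)=g(U)$. Then $|I\setminus U|=|G(I\cup U)|-|U'|\leq|I'\setminus U'|$, contradicting \eqref{drop}.

Assume now that $X^a,X^b$ is tight. Then $G(I)=I'$, and $I$ is tight with both $X^c$ and $X^d$. Thus
\[
G(I\cap U)\supseteq G(I\cap X^c)\cup G(I\cap X^d)=I'\cap U'.
\]
Also, $g(I\cap X^c)=g(I)$ and $I\cap X^c\subseteq I\cap U\subseteq I$, so $g(I\cap U)=g(I)$. Then $|I\setminus U|=|I'|-|G(I\cap U)|\leq|I'\setminus U'|$, again a contradiction.
\end{proof}

We now turn to the conservation law. Consider two families of sets $(X^s)_{s\in\Omega}$ and $(Y^s)_{s\in\Omega}$, for any index set $\Omega$. The \textbf{input type} of an element $e$ is $\{s:e\in X^s\}$, and its \textbf{output type} is $\{s:e\in Y^s\}$. A type is \textbf{proper} if it is neither $\emptyset$ nor $\Omega$. The \textbf{balance} $\beta(h)$ of a nonempty type $h$ is the number of elements of output type $h$ minus the number of elements of input type $h$. For disjoint nonempty $A,B\subseteq\Omega$, define
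\begin{equation}\label{ell}
\ell(A,B)=\Big|\bigcap_{s\in A}X^s\setminus\bigcup_{s\in B}X^s\Big|-\Big|\bigcap_{s\in A}Y^s\setminus\bigcup_{s\in B}Y^s\Big|=-\sum_{A\subseteq h\subseteq\Omega\setminus B}\beta(h).
\end{equation}
Only proper types occur in this sum. We omit the braces in the arguments of $\ell$. If $Y^s=G(X^s)$ for a gate $G$, then $\ell(s,t)=\delta(X^s,X^t)$.

\begin{lemma}\label{conservation}
Let $N$ be a module whose agents satisfy LAD. For each $s\in\Omega$, let $S^s$ be a pool, $\lambda^s$ a stable matching of $N[S^s]$, and $R^s=S^s\setminus H(\lambda^s)$. Let $\beta$ be the balance of the families $(S^s)$ and $(R^s)$. Then each agent $v$ has a gate $G_v$ and sets $X_v^s$ and $Y_v^s=G_v(X_v^s)$, with balance $\beta_v$, such that:
\begin{enumerate}
\item[(i)] $\sum_v\beta_v(h)=\beta(h)$ for each proper type $h$, and hence $\sum_v\ell_v=\ell$;
\item[(ii)] if $v$ is a copy, then $Y_v^s\subseteq X_v^s$ and $X_v^s\setminus Y_v^s=\lambda_v^s$;
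\item[(iii)] if $v$ is a worker, then $X_v^s\subseteq Y_v^s$, and $Y_v^s\setminus X_v^s$ equals $\lambda_v^s$ when $v$ is auxiliary and has one element when $v\in\mathcal W$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $Z^s$ be the set of contracts of $N$ outside $\lambda^s$ that their firm does not want at $\lambda^s$. This includes such contracts with the workers absent from $S^s$. There are three kinds of agents.

For a copy $f$, let $G_f$ be its rejection function and $X_f^s=Z_f^s\cup\lambda_f^s$. By \eqref{local}, $Y_f^s=Z_f^s$.

For an auxiliary worker $v$, let
\[
G_v(X)=X\cup C_v(E_v\setminus X)=E_v\setminus R_v(E_v\setminus X).
\]
This is a gate, by substitutability and LAD. Let $X_v^s=Z_v^s$. Each contract in $E_v\setminus(Z^s\cup\lambda^s)$ is wanted by its firm and so, by stability, not by $v$. By \eqref{local}, $Y_v^s=Z_v^s\cup\lambda_v^s$.

For $w\in\mathcal W$, add two fictitious options to $E_w$: an option $t_w$ at the top of her list and an option $u_w$ at the bottom. Define $G_w$ by the same formula. Let $X_w^s=Z_w^s+t_w$ if $w\in S^s$, and $X_w^s=Z_w^s$ otherwise. If $w\notin S^s$, her best option outside $X_w^s$ is $t_w$. By stability, it is her contract in $\lambda^s$ if she is hired, and it is $u_w$ if $w\in R^s$. Hence $Y_w^s$ consists of $Z_w^s\cup\lambda_w^s$, of $t_w$, and, exactly when $w\in R^s$, of $u_w$.

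Assertions (ii) and (iii) are now clear. For (i), note that the output type of a contract at either of its agents is its input type at the other. Thus all true contracts cancel in the sum. The option $t_w$ has input type $\{s:w\in S^s\}$ and output type $\Omega$. The option $u_w$ has input type $\emptyset$ and output type $\{s:w\in R^s\}$. On proper types, the fictitious options contribute exactly $\beta$.
\end{proof}

\begin{remark}\label{inherit}
A choice function with an LAD decomposition satisfies LAD. Indeed, apply Lemma~\ref{conservation} to two pools $S\subseteq S'$. Since losses are nonnegative, $|S'\setminus S|\geq|R(S')\setminus R(S)|\geq|R(S')|-|R(S)|$, that is, $|C(S')|\geq|C(S)|$.
\end{remark}

It remains to choose the pools.\medskip

\noindent\textbf{Example \ref{ex} (continued).} We use one pool for each site $s\in\Omega$. With $O=\{o_1,\dots,o_r\}$, the pools and the sets that $C_q$ rejects from them are
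\begin{align*}
S^a&=\{p_1,\dots,p_{r-1},x_1,\dots,x_r,z\}\cup O,&R^a&=\{x_2,\dots,x_r\}\cup O,\\
S^b&=\{p_1,\dots,p_{r-1},y_1,\dots,y_r,z\}\cup O,&R^b&=\{y_2,\dots,y_r\}\cup O,\\
S^i&=\{x_i,y_i,z\}\cup O,&R^i&=\{z,o_i\}\qquad(1\leq i\leq r).
\end{align*}
The firm hires $q$ workers from each pool. The types are as follows.
\begin{center}
\begin{tabular}{lll}
\toprule
Worker&Input type&Output type\\
\midrule
$p_i$&$\{a,b\}$&$\emptyset$\\
$x_i$&$\{a,i\}$&$\emptyset$ if $i=1$, and $\{a\}$ otherwise\\
$y_i$&$\{b,i\}$&$\emptyset$ if $i=1$, and $\{b\}$ otherwise\\
$z$&$\Omega$&$\{1,\dots,r\}$\\
$o_i$&$\Omega$&$\{a,b,i\}$\\
\bottomrule
\end{tabular}
\end{center}
For distinct $i,j\in\{1,\dots,r\}$, counting in \eqref{ell} gives
\begin{gather}
\ell(a,i)=\ell(b,i)=(2r-2)-(2r-2)=0,\qquad\ell(i,a)=\ell(i,b)=1-1=0,\label{zero}\\
\ell(a,b)=r-(r-1)=1,\qquad\ell(i,j)=2-1=1,\label{one}\\
\ell(ab,ij)=(r-1)-(r-2)=1.\label{tie}
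\end{gather}
\hfill$\Diamond$

\begin{proof}[Proof of Theorem \ref{main}]
Let $N$ be a module whose agents satisfy LAD. We assume only that, for each of the $q+1$ pools above, \emph{some} stable matching $\lambda^s$ of $N[S^s]$ has $H(\lambda^s)=C_q(S^s)$. Apply Lemma~\ref{conservation}, and say that $v$ is tight at $\{s,t\}$ if the pair $X_v^s,X_v^t$ is tight for $G_v$. We prove three claims.

\begin{claim}\label{c1}
There is an agent $v^*$ such that every other agent is tight at all pairs.
\end{claim}

Losses are nonnegative integers. By \eqref{zero}, every agent is tight at each $\{a,i\}$ and each $\{b,i\}$. These pairs connect $\Omega$. By Lemma~\ref{tight}(i), the number $|X_v^s|-|Y_v^s|$ is then independent of $s$, and $\ell_v(s,t)=\ell_v(t,s)$ for all $s\neq t$. Hence, by \eqref{one}, exactly one agent $v^*$ is not tight at $\{a,b\}$, and exactly one agent $v_{ij}$ is not tight at $\{i,j\}$.

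By \eqref{tie}, some agent $v$ has $\ell_v(ab,ij)>0$. By Lemma~\ref{four}, this agent is tight neither at $\{a,b\}$ nor at $\{i,j\}$. Therefore $v_{ij}=v^*$ for all $i\neq j$.

\begin{claim}\label{c2}
$\beta_{v^*}(h)=\beta(h)$ for each proper type $h$.
\end{claim}

Let $v\neq v^*$, $I=\bigcap_{s\in h}X_v^s$ and $U=\bigcup_{s\notin h}X_v^s$. By Claim~\ref{c1} and Lemma~\ref{tight}, the pair $I,U$ is tight, $G_v(I)=\bigcap_{s\in h}Y_v^s$, and $G_v(U)=\bigcup_{s\notin h}Y_v^s$. Thus
\[
\beta_v(h)=|G_v(I)\setminus G_v(U)|-|I\setminus U|=0,
\]
and the claim follows from Lemma~\ref{conservation}(i).

\begin{claim}
The number $k=\big||X_{v^*}^a|-|Y_{v^*}^a|\big|$ is at least $q$.
\end{claim}

The sum of $\beta(h)$ over all types containing $a$ is $|R^a|-|S^a|=-q$, and the table shows that $\beta(\Omega)=-q$. So the sum over the \emph{proper} types containing $a$ is zero. By Claim~\ref{c2}, the same is true for $\beta_{v^*}$. Consequently,
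\[
\beta_{v^*}(\Omega)=|Y_{v^*}^a|-|X_{v^*}^a|.
\]
We distinguish two cases. Recall that $r\geq2$.

\smallskip\noindent\textbf{Agent $v^*$ is a copy.} Then $\beta_{v^*}(\Omega)=-k$. Let $\mathcal U$ consist of the types that contain $\{1,\dots,r\}$ or some $\{a,b,i\}$. At $v^*$, the output type of each element is contained in its input type. Since $\mathcal U$ is closed under supersets, $\sum_{h\in\mathcal U}\beta_{v^*}(h)\leq0$. In the table, $r+1$ workers have a proper output type in $\mathcal U$, and none has a proper input type in $\mathcal U$. By Claim~\ref{c2}, $(r+1)-k\leq0$, so $k\geq q$.

\smallskip\noindent\textbf{Agent $v^*$ is a worker.} Then $\beta_{v^*}(\Omega)=k$. Let $\mathcal U$ consist of the types that contain $\{a,b\}$, some $\{a,i\}$, or some $\{b,i\}$. Now the input type of each element is contained in its output type, so $\sum_{h\in\mathcal U}\beta_{v^*}(h)\geq0$. In the table, $r$ workers have a proper output type in $\mathcal U$, and $3r-1$ have a proper input type in $\mathcal U$. Hence $k+r-(3r-1)\geq0$, so $k\geq2r-1\geq q$.

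\smallskip
Since $k>1$, Lemma~\ref{conservation} shows that $v^*\notin\mathcal W$ and that $v^*$ signs $k$ contracts in $\lambda^a$. Therefore its capacity is at least $q$.
\end{proof}

\begin{remark}
The proof applies to every firm that agrees with $C_q$ on the $q+1$ pools. One such firm always fills its quota. From a pool $S$, it rejects only the last $\max\{|S|-q,0\}$ of the workers that $C_q$ rejects, in the order of Example~\ref{ex}. A new applicant adds at most one worker to those rejected by $C_q$ and, when $|S|\geq q$, raises the number of rejections by one. So this rule is substitutable. It satisfies LAD, and these two properties imply consistency. Thus Theorem~\ref{main} also holds for a path-independent firm that always hires $\min\{|S|,q\}$ workers.
\end{remark}

The obstruction persists when errors are tolerated. Let $C_q^m$ be the choice function that applies $C_q$ separately to each of $m$ disjoint groups of workers. It is path-independent, satisfies LAD, and has capacity $mq$.

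\begin{corollary}\label{approx}
Let $q\geq3$, and let $N$ be a module over the workers of $C_q^m$ whose agents satisfy LAD and have capacity less than $q$. There is a pool $S$ such that, for every stable matching $\lambda$ of $N[S]$, the sets $H(\lambda)$ and $C_q^m(S)$ differ in at least $m/(q+1)$ workers.
\end{corollary}

\begin{proof}
For each pool, fix a stable matching with the fewest errors. Draw one of the $q+1$ pools of Example~\ref{ex} in each group, uniformly and independently. Condition on the draws in all groups but one. In those groups, delete the absent workers and regard the others as auxiliary. This gives a module over the remaining group. By the proof of Theorem~\ref{main}, at least one of its $q+1$ pools produces an error in that group. So the expected number of errors is at least $m/(q+1)$, and some pool attains this bound.
\end{proof}

\subsection{Firms of capacity two}\label{captwo}

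We now show that no firm can play the role of $C_q$ when $q=2$. In this subsection and the next, workers with $C(\{w\})=\emptyset$ receive no contracts and are ignored. This is harmless, since they are never chosen and do not affect any choice. After their removal, consistency gives $C(S)\neq\emptyset$ for $S\neq\emptyset$.

\begin{theorem}\label{two}
A path-independent choice function of capacity at most two on $n$ workers has a one-to-one decomposition if and only if it satisfies LAD. In that case, $n+2$ copies and $n$ auxiliary workers suffice.
\end{theorem}

\begin{proof}
Necessity is Remark~\ref{inherit}. Assume that $C$ satisfies LAD.

\smallskip\noindent\textbf{The module.} Name the workers $1,\dots,n$ so that $i\in C(\{i,\dots,n\})$ for each $i$. The labels $n+1$ and $n+2$ stand for vacancies, and we write $S^+=S\cup\{n+1,n+2\}$. Complete $C(S)$ to a pair $D(S)$ by adding $n+1$ if $|C(S)|=1$, and both vacancies if $S=\emptyset$.

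Fix $i\leq n$. For $S\subseteq\{i+1,\dots,n\}$, substitutability gives $i\in C(S+i)$. The function $S\mapsto C(S+i)\setminus\{i\}$ is substitutable and consistent and has capacity at most one, so it is given by a list. Extend this list to a linear order $\succ_i$ on $\{i+1,\dots,n+2\}$ by appending $n+1$ and then the remaining labels. For all such $S$,
\begin{equation}\label{step}
D(S+i)=\{i,m\}\quad\text{and}\quad m\in D(S),\qquad\text{where }m=\max\nolimits_{\succ_i}S^+.
\end{equation}
Here $m\in D(S)$ follows from substitutability if $m\leq n$. If $m=n+1$, it follows from LAD, because $|C(S)|\leq|C(S+i)|=1$.

The module has copies $f_1,\dots,f_{n+2}$ and auxiliary workers $d_1,\dots,d_n$. The lists are as follows, omitting the agents that do not exist:
\begin{align*}
i&:\ f_i;\\
d_i&:\ f_i,\text{ then the copies }f_j\text{ with }j>i,\text{ from the $\succ_i$-worst $j$ to the $\succ_i$-best};\\
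f_j&:\ d_{j-1},d_{j-2},\dots,d_1,\ j,\ d_j.
\end{align*}
By the Rural Hospital Theorem, it suffices to find for each pool $S$ one stable matching of $N[S]$ that hires $C(S)$.

\smallskip\noindent\textbf{The matching.} Let $X=\overline S$ and $D_i=D(X\cap\{i,\dots,n\})$. Thus $D_{n+1}=\{n+1,n+2\}$ and, by \eqref{closure}, $D_1=D(S)$. If $i\notin X$, then $D_i=D_{i+1}$. If $i\in X$, then by \eqref{step} the pair $D_i$ is obtained from $D_{i+1}$ by putting $i$ in the place of its $\succ_i$-worse member, which we call $\pi(i)$. As $i$ decreases, each $j\in X^+$ enters the pair once. It then either stays until $D_1$, or equals $\pi(i)$ for exactly one $i$, and this $i$ is less than $j$. Therefore the following pairs form a matching $\lambda$:
\[
(j,f_j)\text{ for }j\in C(S),\qquad(d_i,f_{\pi(i)})\text{ for }i\in X,\qquad(d_i,f_i)\text{ for }i\notin X.
\]
All of these pairs are mutually acceptable, and $H(\lambda)=C(S)$.

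\smallskip\noindent\textbf{Stability.} If $j\in S\setminus C(S)$, then $f_j$ holds some $d_i$ with $i<j$, whom it prefers to $j$. Workers $j\in C(S)$, and workers $d_i$ with $i\notin X$, have their first choices.

Consider $d_i$ with $i\in X$. Copy $f_i$ holds either $i$ or some $d_{i'}$ with $i'<i$, and it prefers both to $d_i$. Any other copy $f_j$ that $d_i$ prefers to her partner satisfies $j>i$ and $\pi(i)\succ_i j$. Thus both members of $D_{i+1}$ are $\succ_i$-better than $j$, and in particular $j\notin D_{i+1}$. If $j\leq n$, then \eqref{step} shows that $j$ is rejected from $(X\cap\{i,\dots,n\})+j$, so $j\in X$ by \eqref{closure}. In every case, $j\in X^+\setminus D_{i+1}$ and $j>i$. So $j=\pi(i')$ for some $i'$ with $i<i'<j$. Copy $f_j$ holds $d_{i'}$, whom it prefers to $d_i$. Hence $\lambda$ is stable.
\end{proof}

Recall that $\mathcal D_k$ is the class of path-independent choice functions that have an LAD decomposition with all capacities at most $k$.

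\begin{corollary}\label{hierarchy}
$\mathcal D_1=\mathcal D_2$, and $\mathcal D_{q-1}\subsetneq\mathcal D_q$ for each $q\geq3$. In particular, no finite list of path-independent choice functions satisfying LAD, together with those of capacity one, suffices to decompose all such functions.
\end{corollary}

\begin{proof}
The trivial decomposition and Theorem~\ref{main} give $C_q\in\mathcal D_q\setminus\mathcal D_{q-1}$. The last assertion follows, since a finite list has bounded capacity.

For the equality, take an LAD decomposition with capacities at most two, and an agent $v$ of capacity two. Delete the contracts that $v$ never chooses, which does not affect stability. Apply Theorem~\ref{two} to $C_v$, exchanging the two sides if $v$ is a worker. In the resulting module $N'$, each $e\in E_v$ has a single possible partner $f_e$. Replace $v$ by the new agents of $N'$, and let the other party to $e$ sign it with $f_e$.

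Fix a pool and a stable matching of the new market. Let $S'$ be the set of contracts in $E_v$ that the other party is present for and holds or wants. The restriction of the matching to $N'$ is stable in $N'[S']$, so the contracts of $E_v$ that are signed are $C_v(S')$. By \eqref{local}, the induced matching of the old market is stable. Thus the new module is still a decomposition. It has one agent of capacity two fewer, and we repeat the argument.
\end{proof}

\subsection{Decompositions without the law of aggregate demand}\label{nolad}

A \textbf{fork} is a firm with three acceptable workers $e,e',e''$. It hires only $e$ when $e$ is available, and otherwise hires whichever of $e'$ and $e''$ are available. A fork is path-independent and has capacity two, but it violates LAD. It can therefore duplicate a signal, and this permits the standard simulation of a monotone circuit.

We apply this idea to the representation of \citet{AM}: a path-independent $C$ that chooses a nonempty set from each nonempty set has the form $C(S)=\{\max_SP_j:1\leq j\leq J\}$ for some linear orders $P_1,\dots,P_J$ on $\mathcal W$. Thus
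\begin{equation}\label{am}
w\notin C(X+w)\iff\text{for each $j$, some $w'\in X$ has }w'\,P_j\,w.
\end{equation}

\begin{theorem}\label{fork}
Every path-independent choice function has an exact many-to-one decomposition in which each copy is a fork or has capacity one. Consequently, every many-to-one market with path-independent choice functions has an associated market of this kind for which $T$ is a bijection between the sets of stable matchings.
\end{theorem}

\begin{proof}
For each $j$ and each pair with $w\,P_j\,w'$, create an auxiliary worker, called the \emph{messenger from $w$ to $f_{w'j}$}. Enumerate the messengers from $w$ as $m_w^1,\dots,m_w^{k(w)}$. For each $w\in\mathcal W$, create also auxiliary workers $d_w,e_w^0,\dots,e_w^{k(w)}$ and copies $f_w^0,\dots,f_w^{k(w)},f_{w1},\dots,f_{wJ}$.

For $l\geq1$, copy $f_w^l$ is the fork that hires $e_w^{l-1}$ if it can, and $e_w^l$ and $m_w^l$ otherwise. The other agents have the following lists:
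\begin{align*}
w&:\ f_w^0;\\
d_w&:\ f_{w1},\dots,f_{wJ},\ f_w^0;\\
e_w^l&:\ f_w^l,\text{ then }f_w^{l+1}\text{ if }l<k(w);\\
m_w^l&:\ f_w^l,\text{ then the copy to which she is a messenger};\\
f_w^0&:\ d_w,\ w,\ e_w^0;\\
f_{wj}&:\ \text{the messengers to }f_{wj}\text{ in any order, then }d_w.
\end{align*}

Let $\lambda$ be a stable matching of $N[S]$, and let $X$ be the set of $w$ such that $e_w^0$ is not matched to $f_w^0$. We show that $X$ determines $\lambda$.

If $e_w^{l-1}$ has her first choice, stability forces $f_w^l$ to hire $e_w^l$ and $m_w^l$, who both rank it first. Otherwise, stability forces $f_w^l$ to hire $e_w^{l-1}$ alone. By induction on $l$, all messengers from $w$ work at their forks if $w\notin X$, and none does if $w\in X$. Hence $f_{wj}$ hires its best messenger from a member of $X$, whenever it has such a messenger. Worker $d_w$ is matched to the first $f_{wj}$ that has none, and to $f_w^0$ if there is no such $j$. By \eqref{am}, $f_w^0$ hires $d_w$ exactly when $w\notin C(X+w)$. Otherwise it hires $w$ if $w\in S$, and $e_w^0$ if $w\notin S$. This describes all of $\lambda$, and it shows that
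\[
X=S\cup\{w:w\notin C(X+w)\}.
\]
It follows that $C(X)\subseteq S\subseteq X$, so $C(X)=C(S)$. By path independence, $C(X+w)=C(S+w)$ for each $w$. Therefore $X=\overline S$, and $\lambda$ is unique. Moreover, $w$ is hired exactly when $w\in S$ and $w\in C(S+w)$, that is, when $w\in C(S)$. The last assertion follows from Proposition~\ref{transfer}.
\end{proof}

\section{Final remarks}\label{final}

We have determined the capacities at which every path-independent firm satisfying LAD can be decomposed into smaller agents of the same kind. This is possible at capacity two and at no larger capacity. Hence the theorems known under LAD cannot all be explained by a firm-by-firm reduction, of the kind defined here, to a model with LAD and bounded capacities. Theorem~\ref{fork} shows that a bijection like the one sought by \citet{NO} can be obtained under the usual notion of stability, at the price of one type of firm that violates LAD.

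Claims~\ref{c1} and~\ref{c2} use only that the agents are gates and that each internal signal leaves one gate and enters one gate. They therefore apply to any network of monotone nonexpansive Boolean gates with feedback and without fan-out, where constants and discarded outputs count as gates with no input and no output, respectively. If the fixed points of such a network compute the rejections of $C_q$, then Claim~\ref{c2} yields a gate with at least $3r-1=3q-4$ inputs. So no finite set of these gates generates all of them.

Some questions remain open. For the decomposition in Theorem~\ref{two}, we have shown only that $T$ is onto, and we do not know which firms of capacity two have an exact one-to-one decomposition. We also do not know whether agents with gross substitutes valuations and unbounded capacity suffice to decompose every path-independent firm satisfying LAD. Finally, the error in Corollary~\ref{approx} is a fraction $1/(q(q+1))$ of the firm's capacity, and it would be interesting to know whether some fraction independent of $q$ is unavoidable.

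\end{document}
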